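# δ-subgradients can be exponentially weaker than exact subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare exact subgradients with δ-subgradients for methods that query only points of the feasible set. For a fixed accuracy, and for $\delta T$ above a constant, we construct high-dimensional polytopes on which $T$ exact subgradients suffice to minimize every convex risk measure, while $\exp(\Omega(\delta T))$ δ-subgradients are necessary. The lower bound holds for randomized methods, even if they receive exact function values. Conversely, for every class defined by a compact convex set of subgradients, whatever a deterministic method achieves with $T$ exact calls can be achieved, with a small fixed loss plus $\delta$, with $T\exp(O(\delta T\ln(\delta T)))$ inexact calls.

---

Many nonsmooth convex functions are given as a maximum, $f(x)=\max_y\varphi(x,y)$, so that each subgradient costs an exact maximization over $y$. A maximizer found only to accuracy $\delta$ gives a *δ-subgradient*, that is, a vector $\nabla_\delta f(x)$ such that
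$$f(x')\geqslant f(x)+\langle\nabla_\delta f(x),x'-x\rangle-\delta$$
for all $x'$ in the feasible set $Q$. Stonyakin [1] shows that adaptive switching mirror descent accepts such vectors with the same bound on the number of iterations and a loss of only $O(\delta)$ in accuracy. Bundle methods are similarly robust [2]. We ask whether this robustness belongs to these particular methods or to nonsmooth convex problems as such. If a class of problems can be solved with $T$ exact subgradients, can it be solved with a comparable number of δ-subgradients?

Two general results bear on this question. Devolder, Glineur and Nesterov [3] prove that fast methods for *smooth* Euclidean problems must accumulate oracle errors. There the price of robustness is only quadratic, since the gradient method is robust. Kerger, Molinaro, Jiang and Basu [4] convert any $T$-step method for Lipschitz functions into an inexact one by shifting cuts downwards, with a loss proportional to $T$ times the oracle error. An exponential gap between "most violated" and "arbitrary violated" constraint oracles is known in a different model, where only the index of a constraint is revealed [5]. We know of no earlier superpolynomial gap between subgradients and δ-subgradients for a nonsmooth class.

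We show that the answer is negative for convex risk measures on suitable polytopes, when queries are confined to $Q$ (Theorems 1.1 and 1.2). We also prove a general converse for deterministic methods (Theorem 1.3). Together these determine the worst-case accumulation of errors: replacing $T$ exact calls by $N$ inexact ones, where $T^2\leqslant N\leqslant e^{cT}$, costs an additional error of order $\delta T/\ln N$, up to a factor $\ln\ln N$ (Corollary 1.2).

We now fix the model. Let $Q,G\subset\mathbb R^n$ be nonempty compact convex sets. Let $\mathcal F_G$ be the class of convex functions $f:\mathbb R^n\to\mathbb R$ all of whose subgradients lie in $G$, and put $f_*=\min_Qf$. At a point $x\in Q$, a *δ-oracle* returns an affine function $\ell$ with slope in $G$ such that
$$\ell\leqslant f\ \text{ on } Q,\qquad \ell(x)\geqslant f(x)-\delta. \tag{1}$$
The slope of $\ell$ is a δ-subgradient. For $\delta=0$ this is the exact first-order oracle. All queries and the output $\widehat x$ lie in $Q$, and only oracle calls are counted. A deterministic method *has error* $\varepsilon$ if $f(\widehat x)-f_*\leqslant\varepsilon$ for all $f\in\mathcal F_G$ and all answers allowed by (1).

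In our example $G$ is the probability simplex $\Delta$. The class $\mathcal F_\Delta$ consists of the convex risk measures $f(x)=\max_{y\in\Delta}\{\langle y,x\rangle-\gamma(y)\}$ of a loss vector $x$, where $\gamma$ is a penalty [6]. Such a function is nondecreasing in each coordinate, is 1-Lipschitz in $\|\cdot\|_\infty$, and satisfies $f(x+a\mathbf 1)=f(x)+a$.

Take the complete $B$-ary tree of depth $D$, where $B,D\geqslant2$. The coordinates are indexed by the set $V$ of its non-root nodes, which occupy levels $1,\dots,D$. For a leaf $\lambda$, let $p_\lambda\in\{0,1\}^V$ be the indicator of the path to $\lambda$, and let $P$ be the convex hull of all $p_\lambda$. (Paths in a tree are a standard example of a class that is hard to learn online [7].) Put
$$\eta=\delta/6,\qquad Q(B,D,\delta)=\{-p-b:\ p\in P,\ b\in[0,\eta]^V\}. \tag{2}$$
We identify a vector in $\mathbb R^D$ with the vector in $\mathbb R^V$ that is constant on each level. For $y\in\Delta$ and a set $J$ of levels, $y[J]$ denotes the total mass of $y$ on these levels.

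We begin with an auxiliary statement. It says that when the distribution of a subgradient over the levels can be forecast, the subgradient uncovers a substantial part of the optimal paths.

Fix $\theta\in(0,1)$ and $y\in\Delta$. Call a node *heavy* if its subtree, the node included, has $y$-mass at least $\theta$. For a nonempty set $K$ of leaves, form $K[y]$ by adding one leaf from the subtree of each heavy node that has no heavy child. These subtrees are disjoint, so $|K[y]|\leqslant|K|+1/\theta$. Let $d_K(\lambda)$ be the largest number of nodes of $V$ that the path to $\lambda$ shares with the path to a leaf of $K$.

**Lemma 1.1.** *Let $\mu$ be a probability distribution on the levels such that $y[I]\leqslant\mu(I)+4\theta$ for every interval $I$ of levels. Let $\lambda$ be a random leaf and $p_*=\mathbb E\,p_\lambda$. If*
$$\langle y,p_*\rangle>\max_{\kappa\in K}\langle y,p_\kappa\rangle+6\theta,$$
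*then*
$$\mathbb E\,\mu\big(\{d:\ d_K(\lambda)<d\leqslant d_{K[y]}(\lambda)\}\big)>\theta .$$

*Proof.* Split the path to $\lambda$ into three parts. Its first $d_K(\lambda)$ nodes lie on the path to a leaf of $K$. Since $y\geqslant0$, their mass is at most $\max_{\kappa\in K}\langle y,p_\kappa\rangle$.

The next nodes, down to level $d_{K[y]}(\lambda)$, occupy an interval $I_\lambda$ of levels and have mass at most $\mu(I_\lambda)+4\theta$.

Every heavy node lies on the path to a leaf of $K[y]$. Hence the remaining nodes, if any, belong to the subtree of a node that is not heavy, and their mass is less than $\theta$. Thus
$$\langle y,p_\lambda\rangle\leqslant\max_{\kappa\in K}\langle y,p_\kappa\rangle+\mu(I_\lambda)+5\theta ,$$
and we take expectations. ∎

We also need the usual estimate for entropic mirror steps ([8], Theorem 2.2, after rescaling).

**Lemma 1.2.** *Let $g_1,\dots,g_L\in[-2,2]^M$ and $h>0$. Let $w_1$ be the uniform distribution on $\{1,\dots,M\}$, and let the distribution $w_{i+1}$ be proportional to $w_i\exp(hg_i)$. Then for every index $a$,*
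$$\sum_{i=1}^Lg_i(a)\leqslant\sum_{i=1}^L\langle w_i,g_i\rangle+\frac{\ln M}{h}+2hL .$$

For a required accuracy $\varepsilon\in(0,1]$ put
$$m=\lceil10/\varepsilon\rceil,\qquad\theta=\frac1m,\qquad\tau=\frac{\eta}{2\ln(8Dm^4)},\qquad L=\lceil128\,m^4\ln m\rceil .$$
For a strictly positive distribution $\mu$ on the levels, let $\mathcal J(\mu)$ be the family of sets
$$J_{ij}=\{d:\ \mu_1+\dots+\mu_{d-1}\geqslant i\theta,\ \ \mu_1+\dots+\mu_d\leqslant j\theta\},\qquad0\leqslant i\leqslant j\leqslant m .$$
This family contains the empty set and has at most $m^2$ members. Since $\mu(J_{ij})\leqslant(j-i)\theta$, rounding partial sums outwards shows that
$$\text{every interval } I \text{ lies in some } J\in\mathcal J(\mu)\text{ with }\mu(J)\leqslant\mu(I)+2\theta. \tag{3}$$

Like the methods of [1], the following algorithm switches between productive and non-productive steps. It maintains a forecast $\mu$ of how the subgradients are distributed over the levels. A persistent deviation from the forecast produces a productive step, which decreases a potential. A long run of non-productive steps brings us under the conditions of Lemma 1.1.

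---

**Algorithm 1.** Switching method with exact subgradients

**Require:** $\varepsilon$ and the set (2).

1. Take any $p\in P$, and $b\leftarrow(\eta/2,\dots,\eta/2)\in\mathbb R^D$.
2. Start a *stage*: let $\mu_d\leftarrow e^{b_d/\tau}/\sum_je^{b_j/\tau}$, and let $K$ consist of one arbitrary leaf.
3. Start a *round*: let $w$ be the uniform distribution on $K\times\mathcal J(\mu)$.
4. Put $z\leftarrow\sum w(\kappa,J)\,p_\kappa$ and $s\leftarrow\sum w(\kappa,J)\,\mathbf 1_J$, and then
$$p'\leftarrow p+\tau\theta^3(z-p),\qquad b'\leftarrow b+\tau\theta^2s .$$
5. Obtain a subgradient $y$ at $-p'-b'$ and put
$$g(\kappa,J)\leftarrow\theta\langle y,p_\kappa-p\rangle+y[J]-\mu(J).$$
6. **If** $\langle w,g\rangle>\theta^2/2$ (*productive step*): put $p\leftarrow p'$ and $b_d\leftarrow\max\{0,\ b'_d-\max_jb'_j+\eta/2\}$ for all $d$, and go to line 2.
7. **Else** (*non-productive step*): multiply $w$ coordinatewise by $\exp(\theta^2g/8)$ and normalize it. If the round has had fewer than $L$ steps, go to line 4.
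8. Let $\bar y$ be the mean of the $L$ subgradients of the round, and put $K\leftarrow K[\bar y]$. If the stage has had fewer than $m$ rounds, go to line 3. Otherwise stop.

**Ensure:** $\widehat x=-p-b$.

---

Note that the algorithm uses no function values, and that the next bound does not depend on $B$.

**Theorem 1.1.** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\leqslant\varepsilon\leqslant1$, $Q=Q(B,D,\delta)$ and $f\in\mathcal F_\Delta$. With an exact oracle, Algorithm 1 stops after at most*
$$C_0\,\varepsilon^{-10}\,\frac{\ln D}{\delta}$$
*calls, and $f(\widehat x)-f_*\leqslant\varepsilon$.*

*Proof.* At the start of each stage $p\in P$ and $b\in[0,\eta/2]^D$. Since $\tau\leqslant\eta/2$ and $s\in[0,1]^D$, all queries lie in $Q$. Define
$$\Phi(p,b)=f(-p-b)+\tau\ln\sum_{d=1}^De^{b_d/\tau}.$$
Adding a constant to all coordinates of $b$ does not change $\Phi$.

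1) Consider a productive step. Since $y$ is an exact subgradient at $-p'-b'$,
$$f(-p'-b')-f(-p-b)\leqslant-\tau\theta^3\langle y,z-p\rangle-\tau\theta^2\langle y,s\rangle .$$
By Hoeffding's lemma, $\ln\sum_d\mu_de^{\theta^2s_d}\leqslant\theta^2\sum_d\mu_ds_d+\theta^4/8$. Therefore
$$\Phi(p',b')-\Phi(p,b)\leqslant-\tau\theta^2\langle w,g\rangle+\frac{\tau\theta^4}{8}\leqslant-\frac{3\tau\theta^4}{8}.$$

Line 6 shifts $b'$ so that its largest coordinate is $\eta/2$, and then raises the negative coordinates to zero. The shift does not change $\Phi$. The raising does not increase the first term of $\Phi$, by monotonicity of $f$. It adds at most $D$ to a sum of exponentials that is at least $e^{\eta/(2\tau)}=8Dm^4$, so the second term grows by at most $\tau\theta^4/8$. Thus each productive step decreases $\Phi$ by at least $\tau\theta^4/4$.

2) If $p^0$ is the initial value of $p$, the initial potential is $f(-p^0)+\tau\ln D$. At all times
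$$\Phi(p,b)\geqslant\big(f(-p)-\max_db_d\big)+\max_db_d\geqslant f(-p^0)-1 .$$
Since $\tau\ln D\leqslant1$, the number of productive steps is at most $8m^4/\tau=96\,m^4\ln(8Dm^4)/\delta$. Every stage but the last ends in a productive step, and each stage makes at most $mL$ calls. This gives the stated bound.

3) Consider a round of the last stage. All its steps are non-productive. We have $|K|\leqslant1+(m-1)m\leqslant m^2$, so there are at most $m^4$ pairs $(\kappa,J)$. Lemma 1.2 with $h=\theta^2/8$ gives, for every pair,
$$\theta\langle\bar y,p_\kappa-p\rangle+\bar y[J]-\mu(J)\leqslant\frac{\theta^2}{2}+\frac{32\ln m}{\theta^2L}+\frac{\theta^2}{4}\leqslant\theta^2. \tag{4}$$
Taking $J=\emptyset$, we obtain
$$\max_{\kappa\in K}\langle\bar y,p_\kappa\rangle\leqslant\langle\bar y,p\rangle+\theta. \tag{5}$$
Since $\langle\bar y,p_\kappa-p\rangle\geqslant-1$, inequality (4) also gives $\bar y[J]\leqslant\mu(J)+2\theta$ for all $J\in\mathcal J(\mu)$. By (3),
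$$\bar y[I]\leqslant\mu(I)+4\theta\quad\text{for every interval } I. \tag{6}$$

4) Suppose that $f(\widehat x)-f_*>\varepsilon$. Let $x_*=-p_*-b_*$ be a minimizer, and write $p_*=\mathbb E\,p_\lambda$ for a random leaf $\lambda$. Every query $x'$ of the last stage satisfies $\|x'-\widehat x\|_\infty\leqslant2\tau\theta^2\leqslant\theta/2$. Hence its subgradient $y$ satisfies
$$\langle y,p_*-p\rangle+\eta\geqslant\langle y,\widehat x-x_*\rangle\geqslant f(x')-f_*-\frac\theta2>\varepsilon-\theta .$$
Since $\eta\leqslant\varepsilon/6$ and $\varepsilon\geqslant10\theta$, it follows that $\langle\bar y,p_*-p\rangle>7\theta$ in every round of this stage.

Together with (5) and (6), this verifies the assumptions of Lemma 1.1. The distribution $\mu$ is fixed during the stage, so $\mathbb E\,\mu(\{1,\dots,d_K(\lambda)\})$ grows by more than $1/m$ in each of the $m$ rounds. This is impossible for a quantity in $[0,1]$. ∎

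The decrease in step 1) is much smaller than $\delta$, so the argument fails for a δ-oracle. The next theorem shows that every other method fails too.

Part (a) is a hidden-chain argument in the manner of Nemirovski and Yudin [9]. The methods of [1] also use exact function values, and a single real value could encode a whole path. In part (b) we mask the values with Gaussian noise on randomly placed coordinates. This device is adapted from lower bounds for sparse recovery [10, 11].

**Theorem 1.2.** *Let $0<\delta<1$ and $Q=Q(B,D,\delta)$. Consider a randomized method that makes fewer than $D$ calls, all at points of $Q$.*

*(a) If $B\geqslant48D/\delta$, then there are $f\in\mathcal F_\Delta$ and a δ-oracle for $f$ such that*
$$\mathbb P\{f(\widehat x)-f_*\geqslant1-\delta\}\geqslant7/8 .$$

*(b) If $B$ is sufficiently large in terms of $D$ and $\delta$, the same holds even when each call also returns the exact value $f(x)$.*

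*Proof.* By averaging, it suffices to construct one random instance on which every deterministic measurable method has error at least $1-\delta$ with probability at least $7/8$. We may assume that the method queries $x_1,\dots,x_{D-1}$ and outputs $x_D$.

By (2), every $x\in Q$ has three properties:

- its coordinates lie in $[-1-\eta,0]$;
- on each level, at most $1/\eta$ nodes $v$ have $x(v)<-2\eta$;
- if $u$ is a descendant of $v$, then $x(u)\geqslant x(v)-\eta$.

1) We prove (a). Let $\lambda$ be a uniform leaf, with path $v_1,\dots,v_D=\lambda$, and let $f(x)=\max_tx(v_t)$. At a point $x$, the oracle finds the first node $v$ of this path with $x(v)\geqslant-2\eta$ and returns the coordinate function $\ell(x')=x'(v)$. If there is no such node, it answers exactly. Since $f\leqslant0$ on $Q$, this is a δ-oracle.

Let $A_t$ be the event $x_t(v_t)\geqslant-2\eta$. On $A_t$, the answer to $x_t$ can be computed from $x_t$ and $v_t$. Consider the *ideal run*, in which the method is told $v_t$ after its $t$-th query and computes the answer itself. If $A_t$ fails, it continues in some fixed way. The ideal and real runs coincide on $A_1\cap\dots\cap A_D$.

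In the ideal run $x_t$ is a function of $v_{t-1}$, where $v_0$ is the root. Hence $A_t$ fails with probability at most $1/(\eta B)\leqslant1/(8D)$. If all the $A_t$ hold, then $f(x_D)\geqslant-2\eta$, whereas $f_*=-1-\eta$. This proves (a).

2) We construct the instance for (b). It depends on integers $B_t,k_t$ and numbers $\sigma_t>0$, for $1\leqslant t\leqslant D$, which are chosen in step 5). Assume that $B\geqslant\max_tB_t$, and pass to a subtree in which each node of level $t-1$ keeps $B_t$ children.

Draw independent uniform leaves $\lambda$ and $u_{tj}$ of this subtree, where $1\leqslant t\leqslant D$ and $1\leqslant j\leqslant k_t$. We call these leaves the *positions*. Independently, draw a standard Gaussian vector $\xi=(\xi_{tj})$ and define the weights
$$\beta_{tj}=\frac{\eta}{2Dk_t}+\sigma_t\xi_{tj}.$$
Fix a node $o\in V$, denote the coordinate vectors by $e_v$, and for $\alpha\in\mathbb R$ put
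$$y_\alpha=e_o+\alpha(e_\lambda-e_o)+\sum_{t,j}\beta_{tj}(e_{u_{tj}}-e_o).$$

Call group $t$ *regular* if $0\leqslant\beta_{tj}\leqslant\eta/(Dk_t)$ for all $j$. If all groups are regular, then $y_{1-\eta}\in(1-\eta)e_\lambda+\eta\Delta$, and we define
$$f(x)=\max\big\{x(v_1),\dots,x(v_D),\ \langle y_{1-\eta},x\rangle+4\eta\big\}\in\mathcal F_\Delta .$$
Otherwise we omit the last term. In both cases $f\leqslant4\eta$ on $Q$, so the rule of step 1) is still a δ-oracle. Also $f_*\leqslant f(-p_\lambda-\eta\mathbf 1)\leqslant-1+4\eta$.

If all groups are regular and $A_t$ holds, then $x_t(\lambda)\geqslant-3\eta$, and therefore
$$\langle y_{1-\eta},x_t\rangle\geqslant-3\eta(1-\eta)-\eta(1+\eta)\geqslant-4\eta .$$
In this case $f(x_t)=\langle y_{1-\eta},x_t\rangle+4\eta$.

Let $\mathbb P_\alpha$ refer to the ideal run in which, after its $t$-th query, the method is told $v_t$ and the *observation* $\langle y_\alpha,x_t\rangle$. It uses the observation plus $4\eta$ as the function value. It suffices to show that, with $\mathbb P_{1-\eta}$-probability at least $7/8$, all groups are regular and all $A_t$ hold. Indeed, the real run then coincides with the ideal one, and $f(x_D)-f_*\geqslant1-6\eta=1-\delta$.

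3) We compare the laws $\mathbb P_\alpha$ for different $\alpha$. Put $a_s(u)=x_s(u)-x_s(o)$. Let $E_t$ be the event that the vector $(a_s(\lambda))_{s\leqslant t}$ is a linear combination of the $k_t$ vectors $(a_s(u_{tj}))_{s\leqslant t}$, with the sum of squared coefficients at most $t$. Put $H_t=t/\sigma_t^2$. Let $E_0$ be the sure event and $H_0=0$.

We claim that if an event $F\subset E_t$ is determined by the positions and the first $t$ observations, then
$$\mathbb P_\alpha(F)^2\leqslant e^{H_t}\,\mathbb P_{\alpha'}(F)\qquad\text{for all }\alpha,\alpha'\in[0,1]. \tag{7}$$

Condition on the positions. Up to a term determined by $x_s$, observation $s$ equals $\langle\phi_s,\xi\rangle+\alpha a_s(\lambda)$, where $\phi_s=(\sigma_ra_s(u_{rj}))_{r,j}$. Record observation $s\leqslant t$ only as long as the system
$$\langle\phi_i,\psi\rangle=a_i(\lambda)\quad(i\leqslant s),\qquad\|\psi\|_2^2\leqslant H_t$$
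has a solution $\psi$. Solvability is known before observation $s$ is made. On $E_t$ all $t$ observations are recorded, so $F$ is determined by the recorded ones.

While the system is solvable, the observations are the numbers $\langle\phi_i,\xi+\alpha\psi\rangle$. If $\phi_s$ lies in the span of its predecessors, observation $s$ is a function of the earlier ones, and this function does not depend on $\alpha$.

Otherwise, let $q_s$ be the new unit vector given by Gram–Schmidt orthogonalization. Given the past, observation $s$ is equivalent to $\langle q_s,\xi+\alpha\psi\rangle$. Its conditional law is $\mathcal N(\alpha\rho_s,1)$, where $\rho_s=\langle q_s,\psi\rangle$. The number $\rho_s$ does not depend on the choice of the solution and is determined by the past. Bessel's inequality gives $\sum_s\rho_s^2\leqslant H_t$.

Put $\nu=\alpha-\alpha'$. The likelihood ratio of the recorded observations is
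$$\Lambda=\exp\sum_s\big(\nu\rho_s\zeta_s-\nu^2\rho_s^2/2\big),$$
where under $\mathbb P_{\alpha'}$ each $\zeta_s$ is conditionally standard Gaussian. Thus $\Lambda^2$ is the final value of a martingale of mean one multiplied by $\exp(\nu^2\sum_s\rho_s^2)$, and so $\mathbb E_{\alpha'}\Lambda^2\leqslant e^{H_t}$. Averaging over the positions and applying the Cauchy–Schwarz inequality proves (7).

4) We apply (7) twice, with $t-1$ in place of $t$. For $\alpha=0$ the vector $y_\alpha$ does not depend on $\lambda$. As in step 1), $A_t$ then fails with probability at most $1/(\eta B_t)$. Hence
$$\mathbb P_{1-\eta}(E_{t-1}\setminus A_t)^2\leqslant\frac{e^{H_{t-1}}}{\eta B_t}. \tag{8}$$

Next, let $\alpha'$ be an independent copy of $\beta_{t1}$. The choice in step 5) ensures that $\alpha'\in[0,1]$ with probability at least $1/2$. Fix a node of level $t-1$ in the subtree, and tell the method the path to this node in place of $v_1,\dots,v_{t-1}$. Then $x_1,\dots,x_t$ depend only on $y_{\alpha'}$. This vector is symmetric in the $k_t+1$ independent, identically distributed pairs $(\lambda,\alpha')$ and $(u_{tj},\beta_{tj})$.

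From any $k_t+1$ vectors in $\mathbb R^t$, select a basis of their span of maximal volume. By Cramer's rule, each remaining vector is a combination of these at most $t$ vectors with coefficients in $[-1,1]$. By symmetry, $E_t$ fails in the modified run with probability at most $t/k_t$.

There are $B_1\cdots B_{t-1}$ choices of the fixed node, and the choice $v_{t-1}$ gives the unmodified run. A union bound, followed by averaging (7) over $\alpha'$, yields
$$\mathbb P_{1-\eta}(E_{t-1}\setminus E_t)^2\leqslant2e^{H_{t-1}}B_1\cdots B_{t-1}\,\frac{t}{k_t}. \tag{9}$$

5) Choose the parameters successively for $t=1,\dots,D$. First take $B_t$ and $k_t$ so large that the right-hand sides of (8) and (9) are at most $(24D)^{-2}$. These expressions involve no parameters of later groups. Then take $\sigma_t$ so small that group $t$ is regular with probability at least $1-1/(24D)$.

The $3D$ exceptional events have total probability at most $1/8$. Outside them all groups are regular and, by induction on $t$, all $E_t$ and $A_t$ hold. ∎

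We now show that no class $\mathcal F_G$ has an essentially larger gap for deterministic methods. For $k=1$ the argument below reduces to the shifting of cuts in [4]. For larger $k$ it uses a pigeonhole argument related to the Ramsey arguments for mistake trees (see [12]). It proves that a method exists, without giving an efficient construction.

**Theorem 1.3.** *Let $Q,G\subset\mathbb R^n$ be nonempty compact convex sets. Suppose that some deterministic method has error $\varepsilon$ on $\mathcal F_G$ after $T$ exact calls. Then for every $\delta>0$ and every integer $k\geqslant1$, some deterministic method has error*
$$\varepsilon'=\varepsilon+\delta+\frac{3\delta T}{k}$$
*after at most $(T+1)k^k$ calls to a δ-oracle.*

*Proof.* 1) A *record* is a finite list of pairs $(x,\ell)$ of queries and answers that satisfy (1) for at least one $f\in\mathcal F_G$. We say that such an $f$ *agrees* with the record. The *rank* $r(S)$ of a record $S$ is the least number of further calls with which a deterministic method can guarantee error $\varepsilon'$ for all $f$ that agree with $S$. It may be infinite.

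If $r(S)\geqslant j+1$, then every query has an answer after which the rank is at least $j$. Otherwise that query would show that $r(S)\leqslant j$.

Suppose that $r(\emptyset)>(T+1)k^k$. Let $x_1,\dots,x_T$ be the queries of the exact method, and let $x_{T+1}$ be its output. The answers that it receives are specified in step 3). As these points arrive, we construct records $S_1\subset\dots\subset S_{T+1}$ of positive rank and affine functions $\ell_t$ occurring in $S_t$.

Divide the indices $1,\dots,T+1$ into consecutive blocks of length $k$, the last of which may be shorter. We will ensure that
$$f(x_t)\leqslant\ell_t(x_t)+\delta\quad\text{for every } f \text{ that agrees with } S_t, \tag{10}$$
$$\ell_t(x_s)\leqslant\ell_s(x_s)+2\delta/k\quad\text{if } s<t \text{ lie in the same block}. \tag{11}$$

2) Put $W_0=0$ and $W_i=1+kW_{i-1}$, so that $W_k\leqslant k^k$. Within a block we count the steps backwards, $i=k,k-1,\dots$. We maintain an integer *floor* $a$ such that the rank before step $i$ is at least $a+W_i$. At the start of the $q$-th block we set $a=1+(T+1-q)W_k$, which is positive.

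When $x_t$ arrives, append a pair $(x_t,\ell')$ so that the resulting record $S'$ has rank at least $a+kW_{i-1}$. For $j=0,\dots,k$, let $M_j$ be the supremum of $\ell(x_t)$ over all $\ell$ that occur in extensions of $S'$ of rank at least $a+jW_{i-1}$. The record $S'$ itself counts as an extension. By (1),
$$\ell'(x_t)\leqslant M_k\leqslant\dots\leqslant M_0\leqslant\ell'(x_t)+\delta .$$
Hence $M_{j-1}-M_j\leqslant\delta/k$ for some $j\in\{1,\dots,k\}$.

Choose an extension $S_t$ of $S'$, of rank at least $a+jW_{i-1}$, that contains a function with value at least $M_j-\delta/k$ at $x_t$. Let $\ell_t$ be a function of $S_t$ with the largest value at $x_t$. Then $\ell_t(x_t)\geqslant\ell'(x_t)$, which gives (10). Raise the floor to $a+(j-1)W_{i-1}$. The rank now exceeds the floor by at least $W_{i-1}$, as required.

The floor never decreases within a block. All later records of the block therefore have rank at least this new floor, and their functions take values at most $M_{j-1}\leqslant\ell_t(x_t)+2\delta/k$ at $x_t$. This is (11). At the end of a block the rank is at least the initial floor of that block, which is the bound needed to start the next one. In particular, $r(S_{T+1})\geqslant1$.

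3) Put $o_1=0$. Let $o_{t+1}=o_t+\delta$ if $t+1$ begins a block, and $o_{t+1}=o_t+2\delta/k$ otherwise. Then $o_{T+1}\leqslant3\delta T/k$.

Answer the query $x_t$ with one of the functions $\ell_s-o_s$, $s\leqslant t$, that is largest at $x_t$. For $s<t$ we have
$$\ell_t(x_s)-o_t\leqslant\ell_s(x_s)-o_s ,$$
by (11) if $s$ and $t$ share a block, and by (10) otherwise. Thus all the answers are exact for the single function
$$\widetilde f=\max_{t\leqslant T+1}(\ell_t-o_t)\in\mathcal F_G .$$
Consequently $\widetilde f(x_{T+1})\leqslant\min_Q\widetilde f+\varepsilon$.

4) If $f$ agrees with $S_{T+1}$, then $\widetilde f\leqslant f$ on $Q$. By (10),
$$f(x_{T+1})\leqslant\widetilde f(x_{T+1})+o_{T+1}+\delta\leqslant f_*+\varepsilon' .$$
So the point $x_{T+1}$ can be output without further calls, and $r(S_{T+1})=0$. This contradicts step 2). ∎

At a fixed accuracy, the three theorems determine the worst-case price of δ-subgradients up to a logarithm in the exponent.

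**Corollary 1.1.** *Let $0<\delta\leqslant\varepsilon\leqslant1/5$, and let $T$ be an integer with $\delta T\geqslant C_0\varepsilon^{-10}$. All queries are confined to the feasible set.*

*(a) There is a polytope on which $T$ exact subgradients give error $\varepsilon$ for all $f\in\mathcal F_\Delta$, while the following holds. Every randomized method with a δ-oracle and exact values that makes fewer than*
$$\exp\left(\frac{\varepsilon^{10}\,\delta T}{2C_0}\right)$$
*calls has, on some instance, error at least $4/5$ with probability at least $7/8$.*

*(b) For any $Q$ and $G$, if a deterministic method has error $\varepsilon$ after $T$ exact calls, then some deterministic method has error $2\varepsilon+\delta$ after $(T+1)k^k$ calls to a δ-oracle, where $k=\lceil3\delta T/\varepsilon\rceil$.*

*Proof.* For (a), apply Theorems 1.1 and 1.2(b) with $D=\lfloor\exp(\varepsilon^{10}\delta T/C_0)\rfloor$, and use $\lfloor u\rfloor\geqslant\sqrt u$ for $u\geqslant2$. Part (b) follows from Theorem 1.3. ∎

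The result can also be stated in terms of accumulated error. For given $Q$ and $G$, let $\operatorname{err}_\delta(N)$ be the infimum of the errors of deterministic methods that make $N$ calls to a δ-oracle at points of $Q$.

**Corollary 1.2.** *There are absolute constants $c,C>0$ such that, for $\delta>0$, $T\geqslant4$ and $T^2\leqslant N\leqslant e^{cT}$,*
$$c\,\frac{\delta T}{\ln N}\ \leqslant\ \sup_{n,Q,G}\big(\operatorname{err}_\delta(N)-\operatorname{err}_0(T)\big)\ \leqslant\ C\,\frac{\delta T\,\ln\ln N}{\ln N}.$$
*The lower bound already holds with $G$ a probability simplex.*

*Proof.* For the upper bound, apply Theorem 1.3 with the largest $k$ for which $(T+1)k^k\leqslant N$. Since $N/(T+1)\geqslant\sqrt N/2$, this $k$ is at least a constant multiple of $\ln N/\ln\ln N$. The term $\delta$ is absorbed because $\ln N\leqslant cT$.

For the lower bound, put $D=N+1$ and $\delta'=4^{10}C_0(\ln D)/T$. If $c$ is small enough, then $\delta'\leqslant1/4$. On $Q(B,D,\delta')$ with $B\geqslant48D/\delta'$, Theorems 1.1 and 1.2(a) give $\operatorname{err}_0(T)\leqslant1/4$ and $\operatorname{err}_{\delta'}(N)\geqslant3/4$.

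Dilate this set by the factor $R=\delta/\delta'$. The map $f\mapsto Rf(\cdot/R)$ preserves $\mathcal F_\Delta$ and multiplies both the oracle error and the optimization error by $R$. On the dilated set, $\operatorname{err}_\delta(N)-\operatorname{err}_0(T)\geqslant R/2$. ∎

The lower bound applies to functional constraints as well. For the functions in Theorem 1.2, the constraint $f(x)+1-4\eta\leqslant0$ is feasible on $Q$, yet the output violates it by at least $1-\delta$ with probability at least $7/8$.

It also limits the estimates of [1] on the sets of Theorem 1.2(a) with $\delta\leqslant1/4$. Take any norm and any prox-function. Let $M$ bound the dual norm on $\Delta$, and let $\Theta_0^2$ bound the Bregman divergence from the starting point on $Q$. Mirror descent with δ-subgradients has error $1/4+\delta$ after $\lceil32M^2\Theta_0^2\rceil$ steps, so this number is at least $D$. For fixed $\delta$, Algorithm 1 needs only $O(\ln D)$ exact subgradients to reach error $1/4$. Polynomial improvements over the mirror descent rate, for $\ell_p$-balls and $\ell_q$-Lipschitz functions, are obtained in [13].

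The separation has three restrictions. It uses the nonnegativity of subgradients, so we claim no such gap for the class of all functions that are Lipschitz in a given norm. It concerns queries inside $Q$. It also needs a very large dimension: $n$ is of order $B^D$, and our choice of $B$ in Theorem 1.2(b) is a tower of exponentials. We leave open whether the factor $\ln\ln N$ in Corollary 1.2 can be removed.
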